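# Causal Inference for High-Dimensional Time Series under Measurement Error of Unknown Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stable, invertible and weakly sparse Gaussian vector autoregression whose $K$ components are each observed over $n$ periods through an unknown nonlinear and noisy measurement rule. The noise is exogenous and has finite memory, but it may enter nonadditively and be arbitrarily dependent across series. Suppose that, uniformly across series, autocorrelations decay no faster than exponentially and the measurements distinguish polynomials of the latent variables. Then a polynomial-time rank procedure estimates the parameters entrywise, up to signs, at rate $(\ln(Kn)/n)^{1/2-\epsilon}$ for any given $\epsilon>0$. The exponent $1/2$ is attained if an unknown monotone function of each measurement is conditionally unbiased with more than four moments, and two suitable lags are known. One informative noisy bit per series and period also suffices. It gives a polynomial rate in high dimension under a spectral gap condition, and rate $n^{-1/2+\epsilon}$ in fixed dimension for almost every autoregressive matrix. Under strong faithfulness, each result yields the equivalence class of the contemporaneous causal graph.

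## 1 Introduction

The contemporaneous causal relations in a recursive vector autoregression (VAR) can be learned from the conditional independences among its innovations (Swanson and Granger, 1997, Spirtes et al., 2000). Cordoni and Sancetta (2023) develop this approach in high dimension when each series is an unknown monotone function of a latent Gaussian VAR.

Their model requires the variables to be measured without error. Yet macroeconomic aggregates come from surveys, order book variables contain microstructure noise, and counts are random even given their intensity. An arbitrarily small error in one series can create a causal edge between two others (Example 1). Removing an error of unknown distribution from an unknown nonlinear function looks like a deconvolution problem, where logarithmic rates are common.

We show that time dependence makes nearly parametric rates possible, without repeated measurements, external instruments or independence of the errors across series. Write $\delta=\sqrt{\ln(Kn)/n}$. For a stable, invertible and weakly sparse latent VAR, with exogenous noise of finite memory, we obtain the following entrywise rates, up to signs.

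| Measurement | Further condition | Rate | Theorem |
|---|---|---|---|
| Distinguishes polynomials of degree $M>M_0$ | Autocorrelations decay at most exponentially fast | $\delta^{1-M_0/M}$ | 1 |
| Unbiased after an unknown monotone map, with more than four moments | Two suitable known lags | $\delta$ | 2 |
| Has a known bounded function correlated with the latent variable | Spectral gap | A power of $\delta$ | 3 |
| As in the previous row | Fixed $K$, generic dynamics | $n^{-1/2+\epsilon}$ | 4 |

Here $M_0$ depends only on the dynamics, and the conditions are uniform across series. The first row covers, for every $M$, additive noise of any distribution, censoring, and Poisson counts with an unknown increasing link. The last two rows cover binary data.

The main idea is to avoid estimating the measurement rule. We only seek a function of each observed series whose conditional mean is linear in the latent variable. Such a function can be recognized because its autocovariance decays most slowly. Covariances of these functions at long lags are free of noise, and the VAR structure carries them back to lag zero.

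### 1.1 Relation to Other Work

Cordoni and Sancetta (2023) and Fan et al. (2023) study the Gaussian copula VAR. Fan et al. (2017) and Düker et al. (2023) allow discrete observations of a latent Gaussian vector or process. In all these models an observation is a deterministic function of its latent variable.

Using higher-order autocovariances to remove additive noise from an autoregression is classical (Walker, 1960). Loh and Wainwright (2012) treat high-dimensional VARs with additive noise of known covariance. For causal discovery from independent observations, Zhang et al. (2017) consider linear measurements, and Saeed et al. (2020) assume a known map from observed to latent moments.

Hu and Schennach (2008) and Hu and Shum (2012) establish nonparametric identification under injectivity conditions. These exclude finitely many outcomes for a continuous state. Gassiat et al. (2020) prove identification and consistency for hidden Markov models with additive noise of unknown law, and Gassiat et al. (2022) obtain logarithmic rates for the signal distribution. These authors allow more general latent laws than we do. We know of no earlier polynomial rate for a latent Gaussian VAR with unrestricted measurement rules.

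Several ingredients are borrowed. The extremal property of linear functions of Gaussian variables is in Lancaster (1957), and estimating transformations by maximal correlation is due to Breiman and Friedman (1985). Eigenfunction methods appear in Hansen et al. (1998), and the eigenproblem comparing covariances at two lags appears in Lüscher and Wolff (1990). Our bias has the product form familiar from Chernozhukov et al. (2018). The inversion step follows the $\ell_1$ approach of Cai et al. (2011), Theorem 4 uses Prony's annihilating filters, and the graph step follows Kalisch and Bühlmann (2007) and Harris and Drton (2013).

### 1.2 Outline of the Paper

Sections 2 and 3 present the model and the identification argument. Section 4 gives the algorithms, Section 5 states the assumptions and results, and Section 6 concludes. All proofs are in the Appendix.

## 2 The Model

Let $(Z_t)$ be a stationary process in $\mathbb R^K$ with standard normal components and
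$$Z_t=AZ_{t-1}+\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. }N(0,\Sigma_\varepsilon).\tag{1}$$
Put $\Gamma=\mathbb EZ_tZ_t'$, $R(h)=\mathbb EZ_tZ_{t-h}'=A^h\Gamma$ and $r_k(h)=R_{kk}(h)$. For $t=1,\dots,n$ we observe
$$X_{t,k}=g_k(Z_{t,k},U_t),\qquad k=1,\dots,K.\tag{2}$$

The $g_k$ are unknown measurable real functions. The noise $(U_t)$ is stationary, independent of $(Z_t)$, and takes values in an arbitrary space. It is $q$-dependent: $(U_s)_{s\le t}$ is independent of $(U_s)_{s>t+q}$. The same $U_t$ enters every series.

We call the conditional law of $X_{t,k}$ given $Z_{t,k}$ the *channel* of series $k$. Equation (2) permits every channel.

A sign change in a latent series can be absorbed in $g_k$ and leaves the causal graph unchanged. We therefore use the loss
$$\ell=\min_S\left\{|\hat A-SAS|_\infty+|\hat\Sigma_\varepsilon-S\Sigma_\varepsilon S|_\infty\right\},$$
where $S$ ranges over diagonal sign matrices and $|\cdot|_\infty$ is the largest absolute entry.

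**Example 1.** Let $\Sigma_\varepsilon$ be diagonal, so that the contemporaneous graph is empty. Observe $Z_t$ with Gaussian white noise of variance $v>0$ added to its first component. The error from projecting $X_t$ on $X_{t-1}$ has covariance
$$\Sigma_\varepsilon+ve_1e_1'+\tilde v\,Ae_1e_1'A',\qquad \tilde v=\operatorname{Var}(Z_{t,1}\mid X_t)>0,$$
where $e_1$ is the first coordinate vector. If $A_{21}A_{31}\ne0$, components 2 and 3 are partially correlated given every set of other components. The copula VAR then has a false edge between them, however small $v$ is.

## 3 Identification

### 3.1 Finding a Linear Scale

Let $\mathrm{He}_m$ be the Hermite polynomials, orthonormal under the standard normal law. For square integrable functions $f,u$ of the observations, define
$$a_m(f)=\mathbb E\,f(X_{t,k})\mathrm{He}_m(Z_{t,k}),\qquad C_h^{ij}(f,u)=\operatorname{Cov}\big(f(X_{t,i}),u(X_{t-h,j})\big).$$
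The series in $a_m(f)$ is the one to which $f$ is applied.

**Lemma 1.** *We have $\sum_{m\ge1}a_m(f)^2\le\operatorname{Var}f(X_{t,k})$ and, for $h>q$,*
$$C_h^{ij}(f,u)=\sum_{m\ge1}a_m(f)a_m(u)R_{ij}(h)^m.\tag{3}$$

Take two lags with $\lambda_0=r_k(h')/r_k(h)$ and $0<|\lambda_0|<1$. Passing from $h$ to $h'$ multiplies the $m$th term of (3) by $\lambda_0^m$. So the linear term corresponds to the largest possible $|\lambda|$ in the equation
$$C^{kk}_{h'}(f,\cdot)=\lambda C^{kk}_h(f,\cdot).$$
An exact solution need not exist. At long lags, however, it is enough to have $a_2(f)=\dots=a_M(f)=0$, because the remaining terms are of order $|r_k(h)|^{M+1}$.

### 3.2 Identification of the Latent VAR

Such functions reveal $G(h)=DR(h)D$ at long lags, where $D$ is an unknown diagonal matrix.

**Lemma 2.** *If $A$, $\Gamma$ and $D$ are invertible, then $G(l)=G(H+l)G(2H)^{-1}G(H)$ for all $H\ge1$ and $l\ge0$.*

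Since $\Gamma$ has unit diagonal, $G(0)$ determines $D$ up to signs. Then $A=R(1)\Gamma^{-1}$ and $\Sigma_\varepsilon=\Gamma-R(1)\Gamma^{-1}R(1)'$. Invertibility of $A$ cannot be dropped.

**Example 2.** Let $Av=0$ and $X_t=Z_t+v\eta_t$, with $\eta_t$ independent standard normal variables. Then $X_t=AX_{t-1}+\varepsilon_t+v\eta_t$, so $X_t$ is also an error-free VAR with innovation covariance $\Sigma_\varepsilon+vv'$. If $\Sigma_\varepsilon$ is diagonal and $v$ has two nonzero entries, the two representations have different graphs.

## 4 Estimation Algorithms

Let $\hat C_h^{ij}(f,u)$ be the sample covariance of the pairs $(f(X_{t,i}),u(X_{t-h,j}))$, $h<t\le n$. Let $I$ range over open and closed lower half-lines, and let $\hat P_k(I)$ be the fraction of observations of series $k$ in $I$. Define
$$\hat w_k(I)=\max\{\hat P_k(I)(1-\hat P_k(I)),\delta^2\}^{1/4},\qquad \psi_I=1_I/\hat w_k(I).$$
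Let $\mathcal F_k$ be the set of finite sums $\sum_I\beta_I\psi_I$ with $\sum_I|\beta_I|\le1$. For a bilinear form $C$, put $|Cf|_*=\sup_{u\in\mathcal F_k}|C(f,u)|$.

**Algorithm 1 (Choice of lags).** The inputs are integers $h_0$ and $\kappa$. Put $s_k(l)=\sup_{f\in\mathcal F_k}|\hat C_l^{kk}f|_*$. Let $h_k$ maximize $s_k$ over $h_0\le l\le n/2$, and let $h_k'$ maximize it over $\kappa h_0\le l\le n/2$.

**Algorithm 2 (Linear scale).** The inputs are the lags $h_k,h_k'$ and numbers $\tau,b>0$. For each $k$, consider the pairs $\lambda\in\delta\mathbb Z\cap[-1,1]$, $f\in\mathcal F_k$ with
$$|(\hat C^{kk}_{h_k'}-\lambda\hat C^{kk}_{h_k})f|_*\le\tau,\qquad|\hat C^{kk}_{h_k}f|_*\ge b.$$
Return a pair $(\hat\lambda_k,\hat f_k)$ with the largest $|\lambda|$.

The next step estimates products $PW^{-1}Q$. Define $T_\Lambda(P,W,Q)=YQ$, where $Y$ minimizes $|YW-P|_\infty$ among matrices whose absolute row sums are at most $\Lambda$.

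**Algorithm 3 (VAR parameters).** The inputs are the $\hat f_k$, a lag $H$ and bounds $\Lambda,L$.

1. Set $\hat G_{ij}(l)=\hat C_l^{ij}(\hat f_i,\hat f_j)$.
2. For $l=0,1$, set $\tilde G(l)=T_\Lambda(\hat G(H+l),\hat G(2H),\hat G(H))$.
3. With $\hat D=\operatorname{diag}(\tilde G(0))^{1/2}$, set $\hat\Gamma=\hat D^{-1}\tilde G(0)\hat D^{-1}$ and $\hat R=\hat D^{-1}\tilde G(1)\hat D^{-1}$.
4. Return $\hat A=T_L(\hat R,\hat\Gamma,I_K)$, and let $\hat\Sigma_\varepsilon$ be the symmetric part of $\hat\Gamma-T_L(\hat R,\hat\Gamma,\hat R')$.

**Algorithm 4 (Causal graph).** Given $c_n>0$, run the PC algorithm on $\hat\Sigma_\varepsilon$, treating partial correlations of absolute value below $c_n/2$ as zero.

If a step is undefined, the output is arbitrary. Half-lines split a sample in at most $n+1$ ways. Once $\lambda$ and the half-line attaining the second constraint are fixed, Algorithm 2 is a linear program. Thus Algorithms 1–3 run in time polynomial in $n$ and $K$, and they use only ranks.

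## 5 Asymptotic Analysis of the Algorithms

### 5.1 Additional Notation

We write $|\cdot|_{\rm op}$ for the operator norm and $\|\cdot\|$ for the largest absolute row sum. The backward autoregressive matrix is $B=\Gamma A'\Gamma^{-1}$. The model may change with $n$. Constants $c,C$, and those hidden in $\lesssim$, depend only on the constants in the assumptions in force. In Theorem 4 they may also depend on the fixed model.

### 5.2 Assumptions

**Assumption 1 (Model).** Equations (1) and (2) hold, with $q$ fixed.

**Assumption 2 (Dimension).** $\ln K=o(n)$.

**Assumption 3 (Eigenvalues).** $|A|_{\rm op}\le\rho<1$, and the eigenvalues of $\Sigma_\varepsilon$ lie in a fixed compact subinterval of $(0,\infty)$.

**Assumption 4 (Invertibility and weak sparsity).** $A$ is invertible. For constants $L,\omega>1$, we have $\|A\|,\|\Gamma^{-1}\|\le L$, and $\|A^{-h}\|,\|B^{-h}\|\le L\omega^h$ for all $h\ge0$.

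**Assumption 5 (Persistence).** For some $\sigma\in(0,1)$, $\sup_{l\ge h}|r_k(l)|\ge\sigma^h$ for all $k$ and $h\ge1$.

**Assumption 6 (Resolution $M$).** There is $\nu>0$ such that, for all $k$ and all polynomials $p$ of degree at most $M$ with $\mathbb Ep(Z_{t,k})=0$ and $\mathbb Ep(Z_{t,k})^2=1$,
$$\sup_x\big|\mathbb E\,p(Z_{t,k})1\{X_{t,k}\le x\}\big|\ge\nu.$$

**Assumption 7 (Unbiased scale).** For each $k$ there is an unknown nondecreasing $f_k$ with $\mathbb E[f_k(X_{t,k})\mid Z_{t,k}]=Z_{t,k}$ and $\mathbb E|f_k(X_{t,k})|^{4+\eta}\le C$. There are known lags $h_k,h_k'>q$ with $\gamma\le|r_k(h_k')|\le r_k(h_k)-\gamma$. Here $\eta,\gamma>0$ are constants.

### 5.3 Remarks on the Assumptions

**Assumptions 4 and 5.** Cordoni and Sancetta (2023) assume that $\Theta$, the precision matrix of $(Z_t',Z_{t-1}')'$, is sparse. Assumption 4 is a different condition: it requires no zeros, but it restricts inverses. The first part of the next lemma covers their tridiagonal example.

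**Lemma 3.** *Let Assumption 3 hold.*

1. *Assumption 4 holds if the four blocks of $\Theta$ have bounded bandwidth and the singular values of $A$ are bounded away from zero.*
2. *Assumption 5 holds if $A+A'\succeq cI_K$.*
3. *Both hold for a fixed model with invertible $A$.*

**Assumption 6.** This is a finite-dimensional rank condition, much weaker than injectivity of the channel.

**Lemma 4.** *Let $Z$ be standard normal, and let $V$ be independent of $Z$ with any law. Each of these channels satisfies the inequality of Assumption 6 for some $\nu>0$:*

1. *$X=g(Z)+V$ with $g$ strictly increasing, for every $M$;*
2. *$X=g(Z+V)$ with $g$ nondecreasing, and strictly increasing on some open interval, for every $M$;*
3. *$X$ given $Z$ follows a natural exponential family with at least $M+1$ support points, whose natural parameter is strictly increasing in $Z$.*

The assumption also requires a common $\nu$. This is automatic if the channels come from a fixed finite list, up to strictly increasing transformations that may differ across series.

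**Assumption 7.** This replaces Assumptions 5 and 6 in Theorem 2. It covers $X=g(Z+V)$ with $g$ strictly increasing and $V$ a possibly heteroskedastic error with $\mathbb E[V\mid Z]=0$ and $4+\eta$ moments. The Gaussian copula measurement is the case $V=0$. No moment of $X$ is needed.

### 5.4 Estimation of the Process Parameters

Let $\kappa$ be the smallest integer with $\rho^\kappa\le\sigma/2$, and put
$$M_0=\frac{\ln(\omega^{2\kappa}\sigma^{-\kappa-13})}{\ln(1/\rho)}.$$

**Theorem 1.** *Let Assumptions 1–6 hold with $M>M_0$. Run Algorithms 1–3 with*
$$h_0=\Big\lceil\frac{\ln\delta}{M\ln\rho}\Big\rceil,\quad\tau=\delta\sigma^{-h_0},\quad b=\sigma^{2h_0},\quad H=\kappa h_0,\quad\Lambda=\omega^Hb^{-2}.$$
*For large $n$, with probability at least $1-1/n$,*
$$\ell\lesssim\delta^{1-M_0/M}.$$

If Assumption 6 holds for every $M$, the rate $(\ln(Kn)/n)^{1/2-\epsilon}$ is therefore attainable for every $\epsilon>0$. The procedure does not use $q$ or $\nu$.

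**Theorem 2.** *Let Assumptions 1–4 and 7 hold. There are constant choices of $\tau/\delta$, $b$, $H$ and $\Lambda$ for which Algorithms 2–3 give $\ell\lesssim\delta$ with probability at least $1-1/n$, for large $n$.*

*If $K\to\infty$, no estimator has $\ell=o_P(\sqrt{\ln K/n})$ uniformly, even over the models with $X=Z$, $A=I_K/2$ and $\|\Gamma-I_K\|\le1/2$.*

The rate in Theorem 2 is thus optimal when $K$ is at least a positive power of $n$.

### 5.5 Binary and Other Coarse Measurements

We now drop Assumptions 5–7. We ask only for known functions $\varphi_k$ with
$$|\varphi_k|\le1,\qquad|\mathbb E\,Z_{t,k}\varphi_k(X_{t,k})|\ge\nu>0.\tag{4}$$
For a binary series whose success probability is any nonconstant monotone function of the latent variable, $\varphi_k(x)=x$ satisfies (4) for some $\nu$.

**Theorem 3.** *Let Assumptions 1–4 and (4) hold, together with the gap condition $\omega\rho^2<1$. Run Algorithm 3 with $\hat f_k=\varphi_k$, $H=\lceil\ln(1/\delta)/\ln(\omega/\rho^2)\rceil$ and $\Lambda=L\omega^H/\nu$. For large $n$, with probability at least $1-1/n$,*
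$$\ell\lesssim\delta^\zeta,\qquad\zeta=\frac{\ln(1/(\omega\rho^2))}{\ln(\omega/\rho^2)}>0.$$

Roughly, the gap condition says that the fastest mode outlasts the square of the slowest. In fixed dimension it is generically unnecessary.

Let $\mathcal T$ be the set of $\theta=(A,\Sigma_\varepsilon,(a_{k,m}))$ satisfying Assumption 3, with unit variances, $|a_{k,m}|\le1$ and $|a_{k,1}|\ge\nu$. Put
$$c_\theta(h)_{ij}=\sum_{m\ge1}a_{i,m}a_{j,m}R_{ij}(h)^m.$$
Given $q$, or an upper bound for it, let $\hat\theta$ minimize over $\mathcal T$ the criterion
$$\max_{i,j}\ \max_{q<h\le\ln^2n}\big|\hat C^{ij}_h(\varphi_i,\varphi_j)-c_\theta(h)_{ij}\big|.$$

**Theorem 4.** *Fix a model satisfying Assumptions 1 and 3 and (4). Suppose the eigenvalues $\lambda_1,\dots,\lambda_K$ of $A$ are nonzero and multiplicatively independent: $\prod_j\lambda_j^{v_j}\neq1$ for every nonzero $v\in\mathbb Z^K$. Then $\hat\theta$ satisfies $\ell=O_P(n^{-1/2+\epsilon})$ for every $\epsilon>0$. The eigenvalue condition holds for Lebesgue almost every $A$.*

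### 5.6 Estimation of the Causal Graph

**Theorem 5.** *In the setting of any of Theorems 1–4, let $\ell_n\to0$ be the stated rate. Suppose $\varepsilon_t$ is Markov and faithful to a directed acyclic graph of maximal degree $d\ge1$. Suppose also that every nonzero partial correlation given at most $d$ variables is at least $c_n$ in absolute value, and that $d\ell_n=o(c_n)$.*

*Then Algorithm 4 returns the completed partially directed acyclic graph with probability tending to one. If all its edges are directed, regressions on parents computed from $\hat\Sigma_\varepsilon$ estimate the contemporaneous coefficients, up to signs, with Euclidean error $O_P(d\ell_n)$ uniformly over equations.*

## 6 Conclusion

Under the stated conditions, an unknown noisy measurement rule costs an arbitrarily small power of the sample size in estimating a latent Gaussian VAR. Under Assumption 7, with $K$ at least a power of $n$, it costs only a constant factor. Serial dependence supplies the information usually sought in repeated measurements.

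The results are asymptotic. The constant $M_0$ is large and has not been optimized, the tuning uses bounds on the dynamics, and we make no computational claim for the estimator in Theorem 4. Binary measurements in growing dimension without the gap condition remain an open problem.

## Appendix: Proofs

Under Assumption 3, $\Gamma=\sum_jA^j\Sigma_\varepsilon A'^j$ is bounded in operator norm, so $|R(h)|_\infty\le C\rho^h$. The spectral density of $Z$ has eigenvalues bounded away from zero and infinity. Hence so does the covariance matrix of any finite set of distinct variables $Z_{t,k}$.

Population quantities of a data-dependent function are computed with that function held fixed.

### A.1 Proof of Lemmas 1 and 2

The $a_m(f)$ are the Hermite coefficients of $\bar f(z)=\mathbb Ef(g_k(z,U_t))$. Parseval's identity and Jensen's inequality give the variance bound. For $h>q$, the variables $U_t$ and $U_{t-h}$ are independent of each other and of $Z$. So $C_h^{ij}(f,u)=\operatorname{Cov}(\bar f(Z_{t,i}),\bar u(Z_{t-h,j}))$, and (3) is Mehler's formula.

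For Lemma 2, the product equals $DA^{H+l}\Gamma\,\Gamma^{-1}A^{-2H}A^H\Gamma D=DA^l\Gamma D$. ∎

### A.2 Proof of Lemma 3

*Point 1.* We have $A=-\Theta_{11}^{-1}\Theta_{12}$, $B=-\Theta_{22}^{-1}\Theta_{21}$ and $\Gamma^{-1}=\Theta_{22}+\Theta_{21}A$. All four blocks have singular values bounded away from zero and infinity. The inverse of such a banded matrix has entries decaying exponentially away from the diagonal, uniformly in the dimension (Demko et al., 1984). Thus the blocks and their inverses have bounded row sums, and submultiplicativity gives the claim.

*Point 2.* With $t=c/2<1$, we have $|I_K-tA|_{\rm op}\le\vartheta:=(1-c^2/4)^{1/2}$. Multiply
$$I_K=\sum_{j=0}^N\binom Nj(tA)^j(I_K-tA)^{N-j}$$
by $\Gamma$ and take entry $(k,k)$. The terms with $j<h$ contribute at most $|\Gamma|_{\rm op}(eN/h)^h\vartheta^{N-h}$. This is at most $1/2$ if $N=C_1h$ for a large integer $C_1$.

The other terms form a combination of the $r_k(l)$, $l\ge h$, whose absolute coefficients sum to at most $3^N$. Since $\Gamma_{kk}=1$, we get $\sup_{l\ge h}|r_k(l)|\ge3^{-C_1h}/2$.

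*Point 3.* Assumption 4 is immediate. By the Cayley–Hamilton theorem and $\det A\ne0$, $r_k(h-1)$ is a fixed linear combination of $r_k(h),\dots,r_k(h+K-1)$. Hence $\sup_{l\ge h-1}|r_k(l)|\le C\sup_{l\ge h}|r_k(l)|$. Iterate from $r_k(0)=1$. ∎

### A.3 Proof of Lemma 4

By compactness of the unit sphere of polynomials, it suffices to rule out a nonzero $p$ of degree at most $M$ with $\mathbb E[p(Z)\mid X]=0$. Suppose one exists, and let $z_1,\dots,z_m$ be its sign changes, so that $m\le M$. Let $\phi$ be the normal density.

*Point 1.* The characteristic function of $V$ is nonzero near the origin. So $\mathbb Ep(Z)e^{\mathrm isg(Z)}=0$ for $|s|<s_0$, for some $s_0>0$. Put
$$u(y)=\Big(\frac{\sin\alpha y}{\alpha y}\Big)^{2m+2}\prod_{j=1}^m(y-g(z_j)).$$
This function is integrable. For small $\alpha>0$ its Fourier transform is supported in $(-s_0,s_0)$, so Fourier inversion gives $\mathbb Ep(Z)u(g(Z))=0$. But $p(z)u(g(z))$ has constant sign and only countably many zeros, a contradiction.

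*Point 2.* On the interval of strict increase, $X$ determines $Z+V$. Thus $y\mapsto\mathbb E\,p(y-V)\phi(y-V)$ vanishes there. Its Fourier transform has Gaussian decay, so it is analytic and vanishes everywhere. The Fourier transform of $p\phi$ then vanishes near zero, which forces $p=0$.

*Point 3.* Write the conditional density as $\exp\{\vartheta(z)x-\beta(z)\}$. Then $\int p(z)e^{\vartheta(z)x-\beta(z)}\phi(z)\,dz=0$ at $m+1$ distinct points $x_0,\dots,x_m$. Some nonzero combination of the functions $y\mapsto e^{x_jy}$ vanishes at $\vartheta(z_1),\dots,\vartheta(z_m)$. Such a combination has at most $m$ real zeros counted with multiplicity, so it changes sign exactly at these points. This gives the same contradiction as in Point 1. ∎

### A.4 An Exponential Inequality

**Lemma A.1.** *Under Assumptions 1–3, for large $n$ there is an event $\mathcal E$ of probability at least $1-1/n$ on which the following hold. For all $i,j$, all $q<h\le n/2$, and all $f\in\mathcal F_i$, $u\in\mathcal F_j$,*
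$$|\hat C_h^{ij}(f,u)-C_h^{ij}(f,u)|\lesssim\delta,\qquad\operatorname{Var}f(X_{t,i})\lesssim1.$$
*Also, $\hat w_k(I)\asymp w_k(I):=\max\{\operatorname{Var}1_I(X_{t,k}),\delta^2\}^{1/4}$ for all $k$ and $I$. The event can be chosen so that the covariance bound also holds for given functions $\varphi_k$ bounded by one.*

**Proof.** We use Theorem 1 of Chen et al. (2015). It states that if centred jointly Gaussian vectors $Y_t$ have a joint covariance matrix bounded above by $p_0$ times its block diagonal, then
$$\mathbb E\prod_t\Phi_t(Y_t)\le\prod_t\big(\mathbb E\Phi_t(Y_t)^{p_0}\big)^{1/p_0}$$
for all nonnegative measurable $\Phi_t$.

Let $F_t=F(Z_{t,i},U_t,Z_{t-h,j},U_{t-h})$ be centred and bounded by an absolute constant. Join two distinct dates $t,t'$ if $|t-t'|\le q$ or $\big||t-t'|-h\big|\le q$. This graph has degree at most $6q+2$, so it can be coloured with $\chi=6q+3$ colours.

Within a colour class, all the dates $t$ and $t-h$ are more than $q$ apart. The $F_t$ are therefore independent given $Z$, and the pairs $Y_t=(Z_{t,i},Z_{t-h,j})$ satisfy the covariance condition with a constant $p_0\ge1$. Apply the cited inequality to $\Phi_t=\mathbb E[e^{sF_t}\mid Z]$, then Jensen's inequality, then Hölder's inequality across colours. For $m$ consecutive dates this gives
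$$\mathbb E\exp\Big(s\sum_tF_t\Big)\le\big(\mathbb Ee^{p_0\chi sF_0}\big)^{m/(p_0\chi)}.$$
For $m\ge n/2$, the usual proof of Bernstein's inequality now yields
$$\Big|\frac1m\sum_tF_t\Big|\lesssim\delta(\operatorname{Var}F_0)^{1/2}+\delta^2\tag{A.1}$$
with probability at least $1-2(Kn)^{-10}$. This already covers the $\varphi_k$.

Append independent uniform variables to $U_t$, and let $V_{t,k}$ be the randomized probability integral transform of $X_{t,k}$. It is uniform. If $v=\Pr(X_{t,k}\in I)$, then
$$1\{V_{t,k}<v\}\le1_I(X_{t,k})\le1\{V_{t,k}\le v\}.$$
Apply (A.1) and a union bound to the centred indicators of $\{V_{t,k}\le l/n\}$, to their centred lagged products, and to the centred indicators of the grid cells.

Every cell then has empirical mass $O(\delta^2)$. Replacing a half-line by the neighbouring grid event therefore changes means and covariances by $O(\delta^2)$, and changes $w_k$ by a bounded factor.

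A product of two centred indicators has variance at most the smaller of their variances, hence at most $w_i^2w_j^2$. Also $w_iw_j\ge\delta$. Thus, for all half-lines $I$ and $J$,
$$|\hat P_k(I)-\Pr(X_{t,k}\in I)|\lesssim\delta w_k(I)^2,\qquad|(\hat C_h^{ij}-C_h^{ij})(1_I,1_J)|\lesssim\delta w_i(I)w_j(J).$$
The first bound gives $|\hat w_k^4-w_k^4|\le w_k^4/2+C\delta^2$, so $\hat w_k\asymp w_k$. Dividing by the weights and taking absolutely convex combinations completes the proof. ∎

### A.5 Control of Algorithm 2

Under Assumption 6 there are $u_1,\dots,u_M\in\mathcal F_k$ with
$$a_l(u_m)=\tfrac\nu2\,1\{l=m\},\qquad 1\le l,m\le M.\tag{A.2}$$
Indeed, $\mathcal F_k$ contains every $\pm1_I$, because $\hat w_k\le1$. The convex set $\{(a_1(f),\dots,a_M(f)):f\in\mathcal F_k\}$ therefore has support function at least $\nu$ on the unit sphere. So it contains the open ball of radius $\nu$.

**Lemma A.2.** *There are constants $c,C$ for which the following holds on $\mathcal E$. Fix $k$ and lags $q<h,h'\le n/2$, and put $r=r_k(h)$ and $\lambda_0=r_k(h')/r$. Suppose that*
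$$\gamma\le|\lambda_0|\le1-\gamma,\qquad b\le1,\qquad C\delta\le\tau\le c\gamma b^2,$$
*and that some $f^*\in\mathcal F_k$ satisfies*
$$|(C^{kk}_{h'}-\lambda_0C^{kk}_h)f^*|_*\le\tau/2,\qquad|C^{kk}_hf^*|_*\ge2b.\tag{A.3}$$
*Suppose also that either (a) $r>0$, or (b) Assumption 6 holds and $|r|^{M+1}\le\tau$. Then*
$$b\lesssim|a_1(\hat f_k)|\lesssim1,\qquad\mathcal N_k:=\sum_{m\ge2}a_m(\hat f_k)^2|r|^m\lesssim\tau/\gamma.$$

**Proof.** Round $\lambda_0$ away from zero to the grid. By (A.3) and Lemma A.1, this value is feasible together with $f^*$. Hence $|\hat\lambda_k|\ge|\lambda_0|$. Feasibility of $\hat f_k$ and (3) give
$$\Big|\sum_{m\ge1}a_m(\hat f_k)a_m(u)r^m(\hat\lambda_k-\lambda_0^m)\Big|\le2\tau\qquad\text{for all }u\in\mathcal F_k.\tag{A.4}$$
The number $\operatorname{sign}(\hat\lambda_k)(\hat\lambda_k-\lambda_0^m)$ is nonnegative for $m=1$. For $m\ge2$ it is at least $|\lambda_0|-\lambda_0^2\ge\gamma/2$.

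In case (a), take $u=\hat f_k$. All terms of (A.4) have the same sign, so $\mathcal N_k\le4\tau/\gamma$.

In case (b), take $u=u_m$ from (A.2), for $2\le m\le M$. The terms of order above $M$ sum to $O(|r|^{M+1})$, so $|a_m(\hat f_k)||r|^m\lesssim\tau/\gamma$. Since $\sum_{m\ge1}a_m(\hat f_k)^2\lesssim1$, we again obtain $\mathcal N_k\lesssim\tau/\gamma$.

Finally,
$$b/2\le|C_h^{kk}\hat f_k|_*\lesssim|a_1(\hat f_k)|+\mathcal N_k^{1/2}.$$
For small $c$ this gives the lower bound on $|a_1(\hat f_k)|$. The upper bound follows from the variance bound. ∎

Suppose the lemma applies to every $k$, that $q<H\le n/4$, and that $|R(l)|_\infty\le\min_k|r_k(h_k)|$ for all $l\ge H$. Put $D=\operatorname{diag}(a_1(\hat f_k))$. By (3) and the Cauchy–Schwarz inequality, for $H\le l\le2H$,
$$|\hat G(l)-DR(l)D|_\infty\le C\delta+\max_{i,j}(\mathcal N_i\mathcal N_j)^{1/2}\lesssim\tau/\gamma.\tag{A.5}$$

### A.6 Control of Algorithm 3

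**Lemma A.3.** *Let Assumption 4 hold. Let $D$ be diagonal with absolute entries in $[d_-,d_+]$, where $d_->0$, and let $\Lambda\ge L\omega^Hd_+/d_-$. Suppose $|\hat G(l)-DR(l)D|_\infty$ is at most $\xi_1$ for $l=H,H+1$, and at most $\xi_2$ for $l=2H$. If $\xi=(\Lambda\xi_1+\Lambda^2\xi_2)/d_-^2$ is below a small constant, then $\ell\lesssim\xi$.*

**Proof.** Suppose $\|PW^{-1}\|\le\Lambda$ and $\|(W^{-1}Q)'\|\le\Lambda$. Let $\hat P,\hat Q$ have entrywise errors at most $\xi_1$, and let $\hat W$ have entrywise error at most $\xi_2$.

The matrix $PW^{-1}$ is feasible in the definition of $T_\Lambda(\hat P,\hat W,\hat Q)$, with residual at most $\xi_1+\Lambda\xi_2$. So the minimizer $Y$ satisfies $|YW-P|_\infty\le2(\xi_1+\Lambda\xi_2)$. From
$$Y\hat Q-PW^{-1}Q=Y(\hat Q-Q)+(YW-P)W^{-1}Q$$
we obtain
$$|T_\Lambda(\hat P,\hat W,\hat Q)-PW^{-1}Q|_\infty\le3\Lambda\xi_1+2\Lambda^2\xi_2.\tag{A.6}$$

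In step 2, $PW^{-1}=DA^{l-H}D^{-1}$ and $(W^{-1}Q)'=DB^{-H}D^{-1}$. Both have row sums at most $\Lambda$. Lemma 2 and (A.6) give $|\tilde G(l)-DR(l)D|_\infty\le3\xi d_-^2$ for $l=0,1$.

Put $S=\operatorname{sign}(D)$. After step 3, $\hat\Gamma$ and $\hat R$ are entrywise within $O(\xi)$ of $S\Gamma S$ and $SR(1)S$. In step 4 the relevant row sums are those of $A$ and $\Gamma^{-1}$, so (A.6) applies with $L$ in place of $\Lambda$. ∎

### A.7 Proof of Theorem 1

Work on $\mathcal E$ and put $\gamma=\sigma^{\kappa h_0}/2$. We have $h_0\to\infty$, $h_0\lesssim\ln n$, and
$$\frac{\Lambda^2\tau}{\gamma b^2}=2\delta\,(\omega^{2\kappa}\sigma^{-\kappa-13})^{h_0}\lesssim\delta^{1-M_0/M}\to0.\tag{A.7}$$
In particular, $\delta=o(\tau)$ and $\tau=o(\gamma b^2)$.

*The selected lags.* Let $\alpha_k=\sup_{f\in\mathcal F_k}|a_1(f)|$, so that $\nu\le\alpha_k\lesssim1$. By (3) and Lemma A.1,
$$s_k(l)=\alpha_k^2|r_k(l)|+O(r_k(l)^2+\delta).$$
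For $h\in\{h_0,\kappa h_0\}$, the supremum of $|r_k(l)|$ over $l\ge h$ lies in $[\sigma^h,C\rho^h]$. It is attained at a lag of order at most $\ln n$. The remainder above is negligible relative to this supremum, so Algorithm 1 attains at least half of it. Writing $r=r_k(h_k)$ and $r'=r_k(h_k')$, for large $n$ we have
$$\sigma^{h_0}/2\le|r|\le C\rho^{h_0},\qquad\gamma\le|r'|\le C(\sigma/2)^{h_0}\le|r|/2.$$
Therefore $\gamma\le|\lambda_0|\le1/2$ and $|r|^{M+1}\lesssim\rho^{Mh_0}\le\delta$.

*The linear scale.* Take $f^*=u_1$ from (A.2). The first quantity in (A.3) is $O(|r|^{M+1})=o(\tau)$. The second is at least
$$|C^{kk}_{h_k}(u_1,u_1)|\ge\nu^2|r|/4-C|r|^{M+1}\gtrsim\sigma^{h_0},$$
which exceeds $2b$ for large $n$. So Lemma A.2(b) applies to every $k$.

*The parameters.* For $l\ge H$ and large $n$, $|R(l)|_\infty\le C(\sigma/2)^{h_0}\le\sigma^{h_0}/2$. Thus (A.5) holds, with $d_-\gtrsim b$ and $d_+\lesssim1$. Since $b\to0$, eventually $\Lambda\ge L\omega^Hd_+/d_-$. Lemma A.3 and (A.7) give the result. ∎

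### A.8 Proof of Theorem 2

Work on $\mathcal E$. Assumption 7 gives $r\ge\gamma$ and $\gamma\le|\lambda_0|\le1-\gamma$. It also implies that the lags are bounded. Since $a_1(f_k)=1$ and $a_m(f_k)=0$ for $m\ge2$,
$$(C^{kk}_{h_k'}-\lambda_0C^{kk}_{h_k})(f_k,\cdot)=0.$$

We approximate $f_k$ by a bounded multiple of an element of $\mathcal F_k$. Put
$$N=\lceil\delta^{-3/2}\rceil,\qquad y_0=N\delta,\qquad I_j=\{f_k\le j\delta\},\qquad f^\circ=-\delta\sum_{j=-N}^{N-1}1_{I_j}.$$
Up to an additive constant, $f^\circ$ is uniformly within $\delta$ of $f_k$ clipped to $[-y_0,y_0]$. By Markov's inequality and Lemma A.1,
$$\delta\sum_j\hat w_k(I_j)\lesssim\delta\sum_j\min\{1,|j\delta|^{-1-\eta/4}\}+y_0\delta^{1/2}\lesssim1.$$
Hence $f^*=f^\circ/C_2$ belongs to $\mathcal F_k$, up to an additive constant, for some constant $C_2$.

The clipping error has mean absolute value $O(y_0^{-3})=O(\delta^{3/2})$. Every $u\in\mathcal F_k$ has bounded variance and satisfies $|u|\le\delta^{-1/2}$. So replacing $f_k$ by $f^\circ$ changes its covariances with $u$ by $O(\delta)$. The first quantity in (A.3) is therefore $O(\delta)$.

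The clipping error also tends to zero in mean square, so $a_1(f^\circ)\to1$ uniformly in $k$. Consequently,
$$|C_{h_k}^{kk}f^*|_*\ge C_{h_k}^{kk}(f^*,f^*)\ge r\,a_1(f^*)^2\ge\gamma/(4C_2^2).$$
Lemma A.2(a) applies with $b$ a small constant and $\tau$ a large multiple of $\delta$. Choose a constant $H>q$ such that $|R(l)|_\infty\le\gamma$ for $l\ge H$, and then a large constant $\Lambda$. Now (A.5) and Lemma A.3 give $\ell\lesssim\delta$.

For the lower bound, take $X=Z$, $A=I_K/2$ and $\Sigma_\varepsilon=3\Gamma_j/4$, where
$$\Gamma_j=I_K+\alpha(e_{2j-1}e_{2j}'+e_{2j}e_{2j-1}'),\qquad j\le K/2.$$
These innovation covariances are $3\alpha/4$ apart, whatever the signs. For $\alpha\le1/2$, the Kullback–Leibler divergence of each sample law from the one with $\Gamma=I_K$ is $-\frac n2\ln(1-\alpha^2)\le n\alpha^2$. Fano's inequality with $\alpha=c\sqrt{\ln K/n}$ and small $c$ completes the proof. ∎

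### A.9 Proof of Theorem 3

Put $D=\operatorname{diag}(a_1(\varphi_k))$, whose absolute entries lie in $[\nu,1]$. By (3) and Lemma A.1, Lemma A.3 applies with $\xi_1\lesssim\delta+\rho^{2H}$ and $\xi_2\lesssim\delta+\rho^{4H}$. Therefore
$$\ell\lesssim(\omega\rho^2)^H+\delta\omega^{2H}.$$
By the choice of $H$, both terms are of order $\delta^\zeta$. ∎

### A.10 Proof of Theorem 4

The set $\mathcal T$ is compact in the product topology. On it, $|R_{ij}(h)|$ is bounded away from one for $h\ge1$. So $c_\theta(h)$ is continuous in $\theta$, and for each $M$ its terms of order above $M$ are uniformly $O(\rho^{(M+1)h})$.

Let $\theta$ be the true value and $D=\operatorname{diag}(a_{k,1})$. Lags above $\ln^2n$ contribute $o(\delta)$, so on $\mathcal E$,
$$\sup_{h>q}|c_{\hat\theta}(h)-c_\theta(h)|_\infty\lesssim\delta.\tag{A.8}$$

*Identification.* Suppose $c_{\tilde\theta}(h)=c_\theta(h)$ for all $h>q$. For large $h$, the first $M$ terms of each side form an exponential polynomial in $h$. Its bases are products of at most $M$ nonzero eigenvalues.

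An exponential polynomial that is $O(t^h)$ has no term with base of modulus above $t$, because its generating function has no pole in $|z|<1/t$. Taking $M$ large, each base therefore has the same coefficient on both sides.

By multiplicative independence, the $\lambda_j$ are distinct and none is a product of two or more eigenvalues. So the coefficient of $\lambda_j^h$ is
$$E_j=DP_j\Gamma D\ne0,$$
where $P_j$ is the spectral projector of $A$. It follows that $\lambda_j=\prod_i\tilde\lambda_i^{N_{ji}}$ for a nonnegative integer matrix $N$.

Independence makes $N$ nonsingular. Hence the $\tilde\lambda_i$ are also nonzero and multiplicatively independent. Reversing the roles gives a nonnegative integer matrix $\tilde N$ with $N\tilde N=I_K$. The row sums of $\tilde N$ are at least one, so those of $N$ equal one, and $N$ is a permutation matrix.

After relabelling, $\tilde\lambda_j=\lambda_j$ and $\tilde E_j=E_j$. The identities
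$$D\Gamma D=\sum_jE_j,\qquad DR(1)D=\sum_j\lambda_jE_j\tag{A.9}$$
identify $(A,\Sigma_\varepsilon)$ up to signs. By compactness and (A.8), on $\mathcal E$ the eigenvalues $\hat\lambda_j$ of $\hat A$ converge to the $\lambda_j$, after relabelling. They are eventually separated, so the corresponding matrices $\hat E_j$ are bounded.

*Rate.* Fix $j$ and $M$. Write $\lambda^v=\prod_i\lambda_i^{v_i}$, and let
$$p(z)=\prod_v(z-\lambda^v)(z-\hat\lambda^v),$$
where $v\neq e_j$ ranges over nonnegative integer vectors with $1\le\sum_iv_i\le M$. This polynomial has fixed degree and bounded coefficients. For large $n$, $|p(\lambda_j)|\ge c$.

Put $h=\lceil\ln\delta/(M\ln\rho)\rceil$. Apply $p$, as a polynomial in the forward shift, to the difference in (A.8). This removes every term of order at most $M$ except two, and gives
$$p(\lambda_j)\lambda_j^{h+l}E_j-p(\hat\lambda_j)\hat\lambda_j^{h+l}\hat E_j=O(\delta),\qquad l=0,1.$$
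Subtracting $\hat\lambda_j$ times the first equation from the second yields $|\hat\lambda_j-\lambda_j|\lesssim\delta|\lambda_j|^{-h}$.

The function $z^hp(z)$ has derivative bounded on $|z|\le\rho$, uniformly in $h$. The first equation therefore gives
$$|\hat E_j-E_j|_\infty\lesssim\delta|\lambda_j|^{-2h}\lesssim\delta^{1-C_3/M},$$
where $C_3$ does not depend on $M$. By (A.9), $\ell\lesssim\delta^{1-C_3/M}$ for $M>C_3$. The estimator does not depend on $M$, which is arbitrary, so the rate follows.

*Genericity.* Write a nonzero integer vector as $v=v^+-v^-$, with $v^\pm$ its positive and negative parts. The product of $\lambda^{v^+}-\lambda^{v^-}$ over all orderings of the eigenvalues is symmetric, hence a polynomial in the entries of $A$. It is nonzero at a diagonal matrix of reciprocals of distinct primes, so its zero set is null. Take the countable union of these sets and $\{\det A=0\}$. ∎

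### A.11 Proof of Theorem 5

Up to signs, every principal submatrix of $\hat\Sigma_\varepsilon$ of size at most $d+2$ has operator norm error at most $(d+2)\ell$. The corresponding true submatrices have eigenvalues bounded away from zero and infinity. Their inverses, partial correlations and regression coefficients therefore have uniform error $O_P(d\ell_n)$.

With probability tending to one, the errors in the partial correlations are below $c_n/2$. Every decision with at most $d$ conditioning variables is then correct. Under faithfulness, the population PC algorithm uses only such decisions and returns the completed partially directed acyclic graph (Spirtes et al., 2000, Kalisch and Bühlmann, 2007). If all its edges are directed, the parent sets are correct, and the bound on the coefficients follows. ∎
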